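# Local Entropy Provably Controls Generalization in Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-aware optimizers, handcrafted or learned, rest on the belief that a flat training loss implies a small test error. For deep networks, known guarantees of this kind also pay for the norm or the number of the weights. We prove that in wide ReLU residual networks, local entropy measured at a fine resolution is by itself a generalization bound. For every data distribution, and simultaneously for all parameters, the normalized negative local entropy bounds the test error of a pruned sample from the local Gibbs distribution. The slack is $\tilde O(\sqrt{L^3/n})$ for depth $L$ and $n$ examples, and it involves neither the width nor the weights. Conversely, maximizing local entropy competes with every network of $N$ neurons on $d$ inputs, with excess error $\tilde O((N+d)\sqrt{L^3/n})$. At fixed depth and for $N\ge d$, this rate is minimax optimal up to a logarithm. As a consequence, the entropy-regularized objective of learning to optimize bounds the test error on new tasks. The bound fails without pruning, without skip connections, or at a coarse resolution, and the Hessian cannot replace local entropy in it.

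## 1 Introduction

Learning to optimize (L2O) trains an optimizer on a collection of problems, called optimizees. Yang et al. (2023) asked whether such an optimizer can also *learn to generalize*, that is, return models with small test error. They added a flatness measure to the meta-training objective: either the Hessian or the local entropy of Chaudhari et al. (2017). In their experiments, local entropy worked better on larger networks.

Their guarantee assumes local strong convexity. It also contains distances between meta-training and meta-testing solutions that need not vanish with more data. The premise of the method is therefore still open: **does large local entropy imply small test error for an overparameterized deep network?**

There is good reason for doubt. Dziugaite and Roy (2018) showed that local entropy has the form of a PAC-Bayes bound whose prior is centered at the learned parameter. Such a prior depends on the data, which invalidates the bound, and they observed that Entropy-SGD can fit random labels. Moving the prior back to the origin introduces the squared norm of the weights. A union bound over centers introduces their number.

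This paper shows that residual networks can avoid both costs. A residual block can erase the features of earlier blocks only by cancelling them in every coordinate of the residual stream. Under a random perturbation this is very unlikely, wherever the perturbation is centered. Each linearly independent neuron of a layer therefore reaches the output and reduces the volume of solutions. Local entropy thus counts neurons.

### 1.1 Main Contributions

- **Flat networks are narrow.** Around any parameter, the networks that need $r$ neurons in some layer to reproduce the examples they fit have exponentially small volume in $r$ (Theorem 1).

- **Local entropy bounds the test error.** After an explicit pruning step, the PAC-Bayes bound holds for all prior centers at once (Theorem 2). It therefore applies to the output of any optimizer. We deduce guarantees for the local learning coefficient and for entropy-regularized L2O.

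- **Maximizing local entropy is a nearly optimal learner.** It adapts to the size of the best small network, under arbitrary label noise (Theorem 3).

- **The main hypotheses are necessary.** Theorem 4 gives counterexamples when pruning, skip connections or fine resolution are removed, and when the Hessian is used instead.

These results are statistical. We do not claim that local entropy can be maximized efficiently, and the resolution we require is much finer than that used in practice.

## 2 Related Work

**Learning to Optimize.** Learned update rules were popularized by Andrychowicz et al. (2016). Yang et al. (2023) introduced flatness-aware meta-training and related local entropy to the Hessian for convex losses. We analyze their entropy objective without convexity.

**Flatness and Generalization.** Hochreiter and Schmidhuber (1997) argued that flat minima are simple models. PAC-Bayes versions of this argument combine flatness with a weight norm (Neyshabur et al., 2017; Foret et al., 2021). Dziugaite and Roy (2018) restore the local entropy bound by choosing the center with differential privacy. We allow any choice of center.

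For the Hessian, the known results are mixed. The flattest minima generalize in matrix recovery (Ding et al., 2024), and for two-layer networks on Gaussian data with vanishing noise (Vardhan et al., 2026). They can also memorize (Wen et al., 2023), and flat minima can require exponentially many samples (Liang et al., 2025). To our knowledge, no earlier result bounds the test error of deep nonlinear networks by training flatness, for all distributions, without a norm or size term.

**Volume and Compression.** The local learning coefficient is the exponent of local volume (Lau et al., 2023). Muta and Imaizumi (2026) use it to bound covering numbers near a fixed minimizer of the population loss. Our bound uses the training loss and holds at data-dependent parameters.

Buzaglo et al. (2024) show that random interpolators drawn from a fixed prior learn narrow teachers. Theorem 3 uses their idea of embedding a small network and counting constraints. Like Arora et al. (2018), we bound the error of a compressed network. Suzuki et al. (2020) prune networks whose features have approximately low rank, and Andriushchenko et al. (2023) observed that sharpness-aware training produces such features. Theorem 1 derives low rank from local entropy in every layer.

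## 3 Local Entropy and the Width of Residual Networks

Let $S=\{(x_i,y_i)\}_{i=1}^n\subset[-1,1]^d\times\{\pm1\}$. The optimizee is the residual network

$$
u_0=x,\quad h_0=V_0u_0,\quad u_\ell=\mathrm{ReLU}(W_\ell h_{\ell-1}+b_\ell),\quad h_\ell=h_{\ell-1}+V_\ell u_\ell,\quad f_\theta(x)=a^\top h_L+c .
$$

Here $1\le\ell\le L$, the stream $h_\ell$ lies in $\mathbb R^m$, and each block has $q$ hidden units. The vector $\theta\in\mathbb R^p$ collects all parameters. We use the truncated square loss at **resolution** $\eta$:

$$
\hat R(\theta)=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{(f_\theta(x_i)-y_i)^2}{\eta^2}\Big\}.
$$

The **local entropy** at inverse temperature $\beta$ and scope $\gamma=\sigma^{-2}$ is

$$
G(\theta;\gamma)=\log\int\exp\Big(-\beta\hat R(\theta')-\frac\gamma2\|\theta-\theta'\|_2^2\Big)\,d\theta' .
$$

Let $P_\theta=\mathcal N(\theta,\sigma^2I)$. The **local Gibbs distribution** $Q_\theta\propto e^{-\beta\hat R}P_\theta$ is the distribution that Entropy-SGD samples in its inner loop. We normalize $G$ as

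$$
F(\theta)=-\frac1\beta\log\mathbb E_{P_\theta}e^{-\beta\hat R}=\frac1\beta\Big(\frac p2\log\frac{2\pi}\gamma-G(\theta;\gamma)\Big)\in[0,1].
$$

Minimizing $F$ is the same as maximizing local entropy. For a universal constant $C_0\ge3$, fixed in Lemma 5, put

$$
\varepsilon_n=C_0\sqrt{\frac{L^3\log(2ndL)}{n}},\qquad \delta_n=\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

**Assumption 1.** We have $m\ge\max\{2,\sqrt n\}$ and $\sigma\le1$. For some $M\ge100\,mqdnL/\sigma$, the centers range over $\Theta=[-M,M]^p$, and

$$
\eta=M^{-30L},\qquad \tau=M^{-8L},\qquad \beta=\frac{\log(1/\eta)}{4\varepsilon_n}.
$$

Any sufficiently large $M$ is allowed. It sets the precision, which is $O(L\log M)$ bits, and it appears in none of the error terms below. Up to depth and logarithmic factors, $\beta$ is $\sqrt n$.

**Pruning.** Given $\theta'$, let $I=\{i:|f_{\theta'}(x_i)-y_i|\le\eta\}$ be the set of *fitted* examples. For each $\ell=0,\dots,L$, let $U$ be the matrix with columns $u_\ell(x_i)$, $i\in I$, and proceed as follows.

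1. Give each square submatrix $U_{J,T}$ the score $|\det U_{J,T}|/\tau^{|J|}$. The empty submatrix has score $1$.
2. Start from the empty submatrix. A move adds a row and a column, deletes a row and a column, or exchanges a row. While some move more than doubles the score, make the first such move in a fixed order.
3. Keep the units in the final set $J$, and replace $u_\ell$ by $C_\ell(u_\ell)_J$, where $C_\ell=U_{\cdot,T}U_{J,T}^{-1}$.

This is the maximal-volume method of numerical linear algebra (Gu and Eisenstat, 1996; Goreinov and Tyrtyshnikov, 2001). It removes units that are nearly linear combinations of other units on the fitted examples, and it involves no retraining. We write $f^\flat_{\theta'}$ for the pruned network, and $k(\theta')$ for the largest number of units kept in any layer, including the input layer.

**Theorem 1 (Connection between local volume and width).** *Suppose Assumption 1 holds. For every sample $S$, every $\theta\in\Theta$ and every integer $1\le r\le m/2$,*

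$$
P_\theta\big(k(\theta')\ge r\big)\le\eta^{r/2}.
$$

Each additional unit of pruned width thus costs a fixed amount of local entropy, at every center. The proof uses only the recursion $h_\ell=h_{\ell-1}+V_\ell u_\ell$, so it also covers other activations and normalized blocks.

## 4 Learning to Generalize with Local Entropy

### 4.1 Generalization Guarantee

Let $S$ be drawn i.i.d. from an arbitrary distribution. Write $\mathrm{err}(f)=\Pr(\operatorname{sign}f(x)\ne y)$, and let $\widehat{\mathrm{err}}$ be its empirical version.

**Theorem 2 (Generalization error from local entropy).** *Suppose Assumption 1 holds. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all distributions $Q$ on $\mathbb R^p$,*

$$
\mathbb E_{\theta'\sim Q}\,\mathrm{err}(f^\flat_{\theta'})\le\mathbb E_Q\hat R+\frac{\mathrm{KL}(Q\|P_\theta)}{\beta}+2\varepsilon_n+\delta_n .
$$

*In particular, simultaneously for all $\theta\in\Theta$,*

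$$
\boxed{\ \mathbb E_{\theta'\sim Q_\theta}\,\mathrm{err}(f^\flat_{\theta'})\le F(\theta)+2\varepsilon_n+\delta_n .\ }
$$

The prior $P_\theta$ may be chosen after seeing the data. The pruned network still classifies every fitted example correctly whenever $\|\theta'\|_\infty\le 2M$ (Lemma 4).

There is also a deterministic version with no temperature and no bound on the weights. If $\theta$ interpolates $S$, define its **local learning coefficient** by

$$
\mathrm{LLC}(\theta)=\lim_{\rho\to0}\ \liminf_{t\to0}\ \frac{\log\mathrm{vol}\{\theta':\|\theta'-\theta\|_2\le\rho,\ \sum_i(f_{\theta'}(x_i)-y_i)^2\le t\}}{\log t}.
$$

Let $f^\natural_\theta$ be obtained by exact pruning: in each layer, keep units whose activation vectors on $S$ form a basis, and express the other units through them.

**Corollary 1 (Generalization error from the learning coefficient).** *Let $m\ge\max\{2,\sqrt n\}$. With probability at least $1-\delta$, every interpolating $\theta\in\mathbb R^p$ satisfies*

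$$
\mathrm{err}(f^\natural_\theta)\le\big(2\,\mathrm{LLC}(\theta)+1\big)\varepsilon_n+\delta_n .
$$

### 4.2 Optimality of Entropy Maximization

We next show that $F$ can be made small whenever a small network predicts well. Fix $B\ge2$. Let $\mathcal G_N$ be the class of feedforward ReLU networks with $N$ hidden units in at most $L-1$ hidden layers, with all weights and biases in $[-B,B]$. Skip connections are allowed but not required. Write $\mathrm{err}_1(g)=\Pr(yg(x)<1)$ for the margin error, and $\widehat{\mathrm{err}}_1$ for its empirical version.

**Theorem 3 (Oracle inequality).** *Suppose Assumption 1 holds, $L\ge2$, and $\sigma\le(10\,mqdLB)^{-4L}$. Let $2\le N\le\min\{q,m-d-1\}$ and $g\in\mathcal G_N$.*

*(a) For every sample, $\min_\Theta F\le\widehat{\mathrm{err}}_1(g)+62(N+d)\varepsilon_n$.*

*(b) With probability at least $1-2\delta$, every $\theta\in\Theta$ satisfies*

$$
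\mathbb E_{Q_\theta}\,\mathrm{err}(f^\flat_{\theta'})\le\mathrm{err}_1(g)+63(N+d)\varepsilon_n+\big(F(\theta)-\min_\Theta F\big)+2\delta_n .
$$

*(c) If $d\ge2$, $L\ge3$ and $6\le N\le B$, then every learning rule has, on some distribution, expected error at least $\inf_{\mathcal G_N}\mathrm{err}_1+c_0\min\{1,N/\sqrt n\}$. Here $c_0>0$ is universal.*

Part (b) covers every approximate maximizer of local entropy, and no hyperparameter depends on $N$.

Although $g$ may have of order $N^2$ weights, part (a) charges only for its neurons and inputs. Small changes in the hidden weights of $g$ do not affect its clipped output, so they cost no volume. This saving is what makes the rate match (c).

### 4.3 Generalization Guarantee for Entropy-Regularized L2O

Let $\Phi$ be a finite family of optimizers, such as a recurrent optimizer with finite-precision weights. Each $\phi\in\Phi$ maps a training sample and a random seed to a point $\theta(\phi)\in\Theta$. Draw $K$ tasks i.i.d., each consisting of a data distribution, a sample of size $n$ from it, and a seed.

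For the loss $\beta\hat R$ and weight $\lambda>0$, the meta-objective of Yang et al. (2023) is $\beta\hat R-\lambda G$. Its average over the tasks is an increasing affine function of

$$
\mathcal J(\phi)=\frac1K\sum_{t=1}^K\Big[F_t(\theta_t(\phi))+\frac1\lambda\hat R_t(\theta_t(\phi))\Big].
$$

**Corollary 2 (Generalization error of entropy-regularized L2O).** *Suppose Assumption 1 holds. With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*

$$
\mathbb E_{\text{new task}}\ \mathbb E_{Q_{\theta(\phi)}}\,\mathrm{err}(f^\flat_{\theta'})\le\mathcal J(\phi)+3\varepsilon_n+\sqrt{\frac{\log(|\Phi|/\delta)}{2K}} .
$$

Meta-training therefore minimizes an upper bound on the test error of future optimizees, although it uses no validation data. The tasks need not have nearby solutions. If each training sample is classified with margin by some network in $\mathcal G_N$, then the proof of Theorem 3 gives outputs at which the objective is at most $62(N+d)\varepsilon_n$. Whether a given family $\Phi$ finds such outputs is a separate, computational question.

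## 5 Ablation of the Hypotheses

In this section we fix $n$ and the architecture, set $M=100\,mqdnL/\sigma$, and let $\sigma\to0$. Call an interpolating parameter $\theta$ **flat** if $\limsup_{\sigma\to0}F(\theta)\le13\varepsilon_n$.

In the *noise task*, $x$ is uniform on $[-1,1]$ and $y$ is an independent fair sign. Every predictor has error $1/2$ on this task. A flat parameter for it therefore violates the conclusion of Theorem 2 when $n$ is large.

**Theorem 4 (Necessity).** *The following hold almost surely.*

*(a) Resolution. Let $L\ge2$ and $q\ge\max\{n,m+1\}$. The noise task has an interpolating $\theta$ that is flat if $\eta$ is replaced by $\sigma^s$ in both $\hat R$ and $\beta$, for any $1\le s<L$.*

*(b) Hessian. At this $\theta$, the matrix $\nabla^2\hat R(\theta)$ has rank at most two. For a sample with the same labels from the task $x=y$, the same matrix is the Hessian at an interpolating network with zero test error.*

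*(c) Skip connections. For a plain ReLU network with $L=3$ hidden layers of width $m=q\ge n$, the noise task has a flat parameter.*

*(d) Pruning. Let $d=2$, $m\ge3$ and $q\ge10n$. Some task has a flat $\theta$ with $\liminf_{\sigma\to0}\mathbb E_{Q_\theta}\mathrm{err}(f_{\theta'})\ge0.9$.*

By (a), the exponent in $\eta=M^{-30L}$ has the right order in $L$. By (b), the training loss and its entire Hessian cannot distinguish memorization from perfect prediction. Local entropy detects the memorizing first block through effects of order $L$ in the perturbation, which second derivatives of the loss do not see.

## 6 Conclusion

In wide residual networks, local entropy at a fine resolution measures how many neurons are needed to fit the data. After pruning, it is a valid bound on the test error at every center, and maximizing it achieves a nearly minimax rate at fixed depth. This justifies entropy-regularized L2O for nonconvex, overparameterized optimizees. The optimal dependence on depth and the extension to architectures with shared weights remain open.

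---

# Supplementary Materials

Throughout, we use $M\ge100$ and $p\le6\,mqdL\le M$.

## A Proof of Theorem 1

### A.1 Proof of Supporting Lemmas

**Lemma 1.** *When the pruning of layer $\ell$ stops:*

*(i) the entries of $U-C_\ell U_{J,\cdot}$ are at most $2\tau$ in absolute value;*

*(ii) the entries of $C_\ell$ are at most $2$ in absolute value;*

*(iii) $\|U_{\cdot,T}z\|_2\ge\frac{\tau}{2n}\|z\|_2$ for all $z$.*

*Proof.* The score increases at each move. So the procedure stops, and the final submatrix is invertible or empty.

Adding row $j$ and column $i$ multiplies the absolute determinant by the absolute value of the Schur complement entry $(U-C_\ell U_{J,\cdot})_{ji}$. Entries with $j\in J$ or $i\in T$ vanish. This gives (i).

By Cramer's rule, exchanging row $j\in J$ for row $j'$ multiplies the absolute determinant by $|(C_\ell)_{j'j}|$. The rows of $C_\ell$ indexed by $J$ form the identity. This gives (ii).

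Deleting row $j$ and column $i$ multiplies the score by $\tau|(U_{J,T}^{-1})_{ij}|$. Hence the entries of the inverse are at most $2/\tau$, and its operator norm is at most $2n/\tau$. This gives (iii). ∎

The next lemma says that a perturbed block rarely cancels a vector in the stream.

**Lemma 2.** *Let $\theta\in\Theta$, let $V$ be one of the matrices $V_j$ under $P_\theta$, and let $1\le r\le m/2$. Fix vectors $w$ and $v$. If $\rho>0$ equals either $\|v\|_2$ or $\|w\|_\infty$, then*

$$
\mathbb E\|w+Vv\|_\infty^{-r}\le2M^{2r}\rho^{-r}.
$$

*Proof.* Put $Z=\|w+Vv\|_\infty/\rho$. We first show that

$$
\Pr(Z\le s)\le(M^2s)^m\quad\text{for all }s>0. \tag{1}
$$

This is immediate if $s>1/4$ or $v=0$. Otherwise, the coordinates of $w+Vv$ are independent Gaussians with standard deviation $\sigma\|v\|_2$. With $t=\rho/(\sigma\|v\|_2)$, each lies in $[-s\rho,s\rho]$ with probability at most $st$. If $\rho=\|v\|_2$, then $t=1/\sigma\le M^2$ and (1) follows.

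Now let $\rho=\|w\|_\infty$ and $\bar V=\mathbb EV$. There are two cases.

- Suppose $\|\bar Vv\|_\infty>\rho/2$. Since $\|\bar Vv\|_\infty\le M\sqrt{\max\{d,q\}}\,\|v\|_2$, we get $t\le2M\sqrt{\max\{d,q\}}/\sigma\le M^2$, and (1) follows.
- Suppose $\|\bar Vv\|_\infty\le\rho/2$. Then some coordinate has mean at least $\rho/2$ in absolute value. Its density bound on $[-\rho/4,\rho/4]$ gains a factor $e^{-t^2/32}$. Therefore $\Pr(Z\le s)\le s^mt^me^{-t^2/32}\le(4\sqrt m\,s)^m$, and (1) follows.

Integrating (1) gives

$$
\mathbb EZ^{-r}\le M^{2r}+\int_{M^{2r}}^\infty M^{2m}t^{-m/r}\,dt=\frac{m}{m-r}M^{2r}\le2M^{2r}.\qquad∎
$$

**Lemma 3.** *Fix $\theta\in\Theta$, a layer $\ell\in\{0,\dots,L\}$, and a set $T$ of $r$ examples with $1\le r\le m/2$. Let $U_j$ have columns $u_j(x_i)$, $i\in T$, computed at $\theta'$. For arbitrary $\kappa,\alpha>0$,*

$$
P_\theta\Big(U_\ell^\top U_\ell\succeq\kappa^2I\ \text{ and }\ \max_{i\in T}|f_{\theta'}(x_i)-y_i|\le\alpha\Big)\le\Big(\frac{M^{5L}\alpha}{\sigma\kappa}\Big)^r .
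$$

*Proof.* Condition on all parameters used to compute $u_0,\dots,u_\ell$. They determine $U_\ell$, and we may assume $U_\ell^\top U_\ell\succeq\kappa^2I$.

Let $H_j$ have columns $h_j(x_i)$, $i\in T$, and put $H_{-1}=0$. For a fixed unit vector $z\in\mathbb R^r$,

$$
H_jz=H_{j-1}z+V_j(U_jz).
$$

The matrix $V_j$ is independent of the parameters that precede it, and those determine $H_{j-1}$ and $U_j$. Apply Lemma 2 with $\rho=\|H_{j-1}z\|_\infty$ for $j=L,\dots,\ell+1$, and then with $\rho=\|U_\ell z\|_2\ge\kappa$ for $j=\ell$. By (1), all these values of $\rho$ are almost surely positive. We obtain

$$
\mathbb E\|H_Lz\|_2^{-r}\le(2M^{2r})^{L+1}\kappa^{-r}\le(M^{5L}/\kappa)^r .
$$

Computing the volume of $\{z:\|H_Lz\|_2\le1\}$ in polar coordinates gives

$$
\det(H_L^\top H_L)^{-1/2}=\int_{\mathbb S^{r-1}}\|H_Lz\|_2^{-r}\,d\nu(z),
$$

where $\nu$ is the uniform probability measure. By Tonelli's theorem,

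$$
\mathbb E\det(H_L^\top H_L)^{-1/2}\le(M^{5L}/\kappa)^r .
$$

Finally, condition on everything except the readout $a$. The outputs on $T$ are then Gaussian with covariance $\sigma^2H_L^\top H_L$. They lie in a given cube of side $2\alpha$ with probability at most $(\alpha/\sigma)^r\det(H_L^\top H_L)^{-1/2}$. Taking expectations proves the lemma. ∎

### A.2 Proof of Theorem 1

Suppose $k(\theta')\ge r$. By Lemma 1(iii), some layer and some set of $r$ fitted examples satisfy the event of Lemma 3 with $\kappa=\tau/(2n)$ and $\alpha=\eta$. There are at most $(L+1)n^r$ choices of layer and set. Since $2(L+1)n^2/\sigma\le M^2$,

$$
P_\theta(k\ge r)\le\Big(\frac{2(L+1)n^2M^{5L}\eta}{\sigma\tau}\Big)^r\le(M^{15L}\eta)^r=\eta^{r/2}.\qquad∎
$$

## B Proof of Theorem 2 and Its Corollaries

### B.1 Proof of Supporting Lemmas

**Lemma 4.** *If $\|\theta'\|_\infty\le2M$, then $f^\flat_{\theta'}$ classifies every fitted example correctly. In particular, $\widehat{\mathrm{err}}(f^\flat_{\theta'})\le\hat R(\theta')$.*

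*Proof.* Fix a fitted example. Let $\Delta_\ell$ be the $\ell_\infty$ distance between the original and pruned streams after block $\ell$. By Lemma 1(i), $\Delta_0\le4dM\tau$, so $\Delta_0+\tau\le M^2\tau$.

In block $\ell$, each kept unit changes by at most $2mM\Delta_{\ell-1}$. By Lemma 1(i) and (ii), each reconstructed unit differs from its original value by at most $2\tau+4qmM\Delta_{\ell-1}$. Hence

$$
\Delta_\ell\le\Delta_{\ell-1}+2qM\,(2\tau+4qmM\Delta_{\ell-1}).
$$

As $mq\le M/100$, this gives $\Delta_\ell+\tau\le M^4(\Delta_{\ell-1}+\tau)$. The output therefore changes by at most $2mM\cdot M^{4L+2}\tau\le1/50$, which preserves its sign. Each unfitted example contributes $1/n$ to $\hat R$, which gives the second claim. ∎

Let $\mathcal H_r$ be the class of feedforward ReLU networks, with skip connections and arbitrary real weights, that read at most $r$ input coordinates and have $L$ hidden layers of at most $r$ units. The stream of a pruned network is a linear function of its kept units. Thus $f^\flat_{\theta'}\in\mathcal H_{k(\theta')}$, and $k(\theta')\le n$. Write $\bar r=\min\{r,\lfloor m/2\rfloor\}$.

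**Lemma 5.** *For a large enough universal $C_0\ge3$, the following holds with probability at least $1-\delta$. For all $0\le r\le n$ and $f\in\mathcal H_r$,*

$$
\mathrm{err}(f)\le\widehat{\mathrm{err}}(f)+(\bar r+1)\varepsilon_n+\delta_n .
$$

*Proof.* We use two known facts.

- ReLU networks on a fixed acyclic graph with $W\ge2$ parameters and $L+1$ layers have VC dimension $O(WL\log W)$ (Bartlett et al., 2019).
- For a class of VC dimension $v$, with probability at least $1-\delta'$, we have $\sup(\mathrm{err}-\widehat{\mathrm{err}})\le O(\sqrt{v/n})+\sqrt{\log(1/\delta')/(2n)}$. This follows from Vershynin (2018, Section 8.3) and McDiarmid's inequality.

The class $\mathcal H_r$ is a union of at most $d^r$ classes, one for each choice of input coordinates. Each has at most $2L^2(r+1)^2$ parameters, and hence VC dimension $O(L^3(r+1)^2\log(2nL))$. A union bound with $\delta'=\delta\,2^{-r-1}d^{-r}$ proves the claim with $r$ in place of $\bar r$.

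If $r>\lfloor m/2\rfloor$, then $(\bar r+1)\varepsilon_n\ge\sqrt n\,\varepsilon_n/2\ge1$, and the claim is trivial. ∎

### B.2 Proof of Theorem 2

Define $Y(\theta')=\varepsilon_n\bar k(\theta')$ if $\|\theta'\|_\infty\le2M$, and $Y(\theta')=1$ otherwise. On the event of Lemma 5, Lemma 4 shows that every $\theta'$ satisfies

$$
\mathrm{err}(f^\flat_{\theta'})\le\hat R(\theta')+Y(\theta')+\varepsilon_n+\delta_n . \tag{2}
$$

This event does not depend on the center. The rest of the proof holds for every sample and every $\theta\in\Theta$.

By definition, $e^{\beta\varepsilon_n}=\eta^{-1/4}$. Since $\varepsilon_n\ge2/\sqrt n$, we also have $\beta\le4L\sqrt n\log M\le M\log M$. Theorem 1 and the Gaussian tail bound give

$$
\mathbb E_{P_\theta}e^{\beta Y}\le\sum_{r\ge0}\eta^{-r/4}\eta^{r/2}+e^{\beta}\cdot2p\,e^{-M^2/2}\le3 .
$$

The Donsker–Varadhan inequality then gives

$$
\beta\,\mathbb E_QY\le\mathrm{KL}(Q\|P_\theta)+\log3 .
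$$

Integrate (2) against $Q$ and use $(\log3)/\beta\le\varepsilon_n$. This proves the first claim. The second follows from the identity $\mathbb E_{Q_\theta}\hat R+\mathrm{KL}(Q_\theta\|P_\theta)/\beta=F(\theta)$. ∎

### B.3 Proof of Corollary 1

Let $r$ be the largest rank of an activation matrix of $\theta$ on $S$, including the input layer. Then $f^\natural_\theta\in\mathcal H_r$, and it interpolates $S$. By Lemma 5, it suffices to show $\bar r\le2\,\mathrm{LLC}(\theta)$. We may assume $\bar r\ge1$.

Choose a layer and $\bar r$ examples whose activation vectors are linearly independent. By continuity, $U_\ell^\top U_\ell\succeq\kappa^2I$ holds on a ball around $\theta$, for some $\kappa>0$. Apply Lemma 3 with $\sigma=1$, $\alpha=\sqrt t$, and $M$ large enough that $\theta\in\Theta$. The Gaussian density is bounded below on the ball. Hence the volume in the definition of $\mathrm{LLC}(\theta)$ is $O(t^{\bar r/2})$ for all small $\rho$. ∎

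### B.4 Proof of Corollary 2

On any task, Theorem 2 shows that

$$
\sup_{\theta\in\Theta}\big[\mathbb E_{Q_\theta}\mathrm{err}(f^\flat_{\theta'})-F(\theta)\big]-2\varepsilon_n
$$

exceeds $s>0$ with probability at most $e^{-2ns^2}$. Its expectation is therefore at most $\sqrt{\pi/(8n)}\le\varepsilon_n$. So the left side of the corollary is at most $\mathbb EF(\theta(\phi))+3\varepsilon_n$.

The values $F_t(\theta_t(\phi))$ are i.i.d. and lie in $[0,1]$. Hoeffding's inequality, a union bound over $\Phi$, and $\hat R_t\ge0$ finish the proof. ∎

## C Proof of Theorem 3

We use the inequality of Šidák (1967): centered, jointly Gaussian variables satisfy

$$
\Pr\big(|Z_j|\le s_j\text{ for all }j\big)\ge\prod_j\Pr(|Z_j|\le s_j).
$$

Put $D=N+d$, $\Lambda=10\,mqdLB$ and $\zeta=\sqrt\sigma$. Then $\zeta\le\Lambda^{-2L}$ and $\Lambda^{2L}\le M$. Let $e_1,\dots,e_m$ be the standard basis of the stream.

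### C.1 Proof of Part (a)

**Step 1: the center.** Define $\theta^\circ\in\Theta$ as follows.

- The matrix $V_0$ copies $x$ into the first $d$ coordinates.
- The $j$-th hidden unit of $g$ is placed in the block matching its layer. It reads its inputs from the stream and has output column $e_{d+j}$.
- Block $L$ has two units with preactivations $z_\pm=w_\pm^\top h_{L-1}+b_\pm=g(x)\pm\frac12$, where $w_+=w_-$. Their output columns are $v_\pm=\pm2e_m$.
- The readout is $a=e_m$, $c=-1$.
- Every other unit is *spare*, with zero weights and bias $-1$.

Then $f_{\theta^\circ}(x)=y$ whenever $yg(x)\ge1$.

**Step 2: small perturbations.** Let $\theta'=\theta^\circ+\xi$ with $\|\xi\|_\infty\le\zeta$. All entries of both parameters are at most $2B$ in absolute value.

We claim that both streams satisfy $1+\|h_\ell\|_\infty\le\Lambda^{2\ell+1}$, and that they differ by at most $\zeta\Lambda^{2\ell+1}$. This holds for $\ell=0$. If it holds for $\ell-1$, the preactivations of block $\ell$ are at most $2mB\Lambda^{2\ell-1}\le M$ in absolute value. They differ between the two networks by at most

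$$
3mB\zeta\Lambda^{2\ell-1}\le0.3 .
$$

Each of the two stream bounds then grows by a factor of at most $9mqB^2\le\Lambda^2$, which proves the claim.

It follows that all spare units stay off. At a point with $yg(x)\ge1$, the two units of block $L$ are both on if $y=1$ and both off if $y=-1$.

From now on, all weights are those of $\theta'$. Let $A\in\mathbb R^{m\times D}$ consist of $V_0$ and the output columns of the $N$ embedded units. Then $h_{L-1}=A\psi$, where $\psi$ lists the inputs and the activations of these units, and $\|\psi\|_\infty\le M$. Therefore

$$
f_{\theta'}(x)=a^\top A\psi+(a^\top v_+)\,\mathrm{ReLU}(z_+)+(a^\top v_-)\,\mathrm{ReLU}(z_-)+c. \tag{3}
$$

**Step 3: the constraints.** Let $E$ be the event that $\|\xi\|_\infty\le\zeta$ and that the following numbers are all at most $\eta^2$ in absolute value:

1. the $D+2$ perturbations in the last row of $[A,v_+,v_-]$;
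2. the $2D+4$ entries of $\xi_a^\top[A,v_+,v_-]$, $(\xi_{w_+}-\xi_{w_-})^\top A$, $\xi_{b_+}-\xi_{b_-}$ and $\xi_c$.

Apply Šidák's inequality first to the conditions on the matrices $V_\ell$. Then condition on these matrices and apply it to the remaining conditions. At each stage, the listed numbers are centered Gaussians with standard deviation at most $4B\sqrt m\,\sigma\le1$. Each of the $3D+6$ listed conditions therefore has probability at least $\eta^2/2\ge\eta^3$.

By Chebyshev's inequality, each condition $|\xi_j|\le\zeta$ has probability at least $1-\sigma$. Also $(1-\sigma)^p\ge1/2$. Hence

$$
P_{\theta^\circ}(E)\ge\eta^{9D+19}.
$$

**Step 4: the loss on $E$.** Since $m>D$, the last row of $A$ is zero at the center. So on $E$,

$$
\|a^\top A\|_\infty\le2\eta^2,\quad|a^\top v_\pm\mp2|\le2\eta^2,\quad|z_+-z_--1|\le(DM+1)\eta^2,\quad|c+1|\le\eta^2 .
$$

By (3), every example with $y_ig(x_i)\ge1$ satisfies

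$$
|f_{\theta'}(x_i)-y_i|\le(4DM+4M+3)\eta^2\le M^2\eta^2 .
$$

Its loss is at most $M^4\eta^2\le1/n$. Thus $\hat R\le\widehat{\mathrm{err}}_1(g)+1/n$ on $E$. Restricting the expectation in $F$ to $E$, and using $D\ge3$ and $1/n\le\varepsilon_n$, we get

$$
F(\theta^\circ)\le\widehat{\mathrm{err}}_1(g)+\frac1n+4(9D+19)\varepsilon_n\le\widehat{\mathrm{err}}_1(g)+62D\varepsilon_n.\qquad∎
$$

### C.2 Proof of Parts (b) and (c)

Part (b) follows from part (a), Theorem 2, and Hoeffding's inequality for the fixed network $g$.

For part (c), let $k=\lfloor N/3\rfloor$ and consider the grid $\{1/k,\dots,1\}^2$ in the first two input coordinates $x^{(1)},x^{(2)}$. Use the $2k$ first-layer units $\mathrm{ReLU}(x^{(i)}-(j-1)/k)$, for $i\le2$ and $j\le k$. On the grid, any $\{0,1\}$-valued function of one coordinate is a linear combination of these units, with coefficients at most $2k$ in absolute value.

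Given a labeling of the grid, let $s_j(x^{(1)})$ indicate the positive labels in row $j$. Use the $k$ second-layer units

$$
\mathrm{ReLU}\big(s_j(x^{(1)})+\mathbf 1\{x^{(2)}=j/k\}-1\big).
$$

Twice their sum, minus one, equals the label. Hence $\mathcal G_N$ realizes every labeling of $k^2$ points with margin one. For distributions on the grid, $\inf_{\mathcal G_N}\mathrm{err}_1$ therefore equals the Bayes error.

On a domain of $v\ge2$ points, every learning rule has expected excess error $\Omega(\min\{1,\sqrt{v/n}\})$ for some distribution (Devroye et al., 1996, Chapter 14). Taking $v=k^2$ proves the claim. ∎

## D Proof of Theorem 4

In this section, implied constants may depend on the sample and the architecture, but not on $\sigma$.

### D.1 Proof of Supporting Lemma

**Lemma 6.** *Let $\Psi:\mathbb R^p\to\mathbb R^j$, with $j\le3$, be smooth near $\theta$, vanish at $\theta$, and have surjective derivative there. Suppose that near $\theta$,*

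$$
\max_i|f_{\theta'}(x_i)-y_i|\le C\|\Psi(\theta')\|_2+C\|\theta'-\theta\|_2^{\omega}.
$$

*If $\eta\le\sigma$ and $\sigma^\omega=o(\eta)$, then $\theta$ is flat.*

*Proof.* Consider the set where $\|\theta'-\theta\|_2\le\sigma$ and $\|\Psi(\theta')\|_2\le\eta/(2Cn)$. For small $\sigma$, we have $\hat R\le1/n$ on it. Using $\Psi$ as the first $j$ local coordinates shows that its volume is $\Omega(\sigma^{p-j}\eta^j)$. Its $P_\theta$-probability is therefore $\Omega(\eta^j)$. Hence $\limsup F(\theta)\le1/n+4j\varepsilon_n\le13\varepsilon_n$. ∎

### D.2 Proof of Theorem 4

Unused units have zero weights and bias $-1$. We use the following fact: arbitrary values at $n$ distinct real points can be interpolated by a linear combination of $n$ units $\mathrm{ReLU}(x-t_j)$, with no preactivation equal to zero. Indeed, interlacing the knots with the points gives a triangular linear system.

**(a)** Let $V_0=e_1$, $a=e_1$ and $c=0$. Choose block 1 so that $h_1(x_i)=Ly_ie_1$. For $2\le\ell\le L$, put $t_\ell=L-\ell+1$, and let block $\ell$ add to its input $h$ the vector

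$$
\big[\mathrm{ReLU}(-h^{(1)}-t_\ell)-\mathrm{ReLU}(h^{(1)}-t_\ell)\big]e_1-\sum_{j\ge2}\mathrm{ReLU}(h^{(j)}+\ell-1)\,e_j .
$$

This uses $m+1$ units. By induction, $h_\ell(x_i)=(t_\ell y_i,1-\ell,\dots,1-\ell)$, so the network interpolates. No preactivation vanishes on the sample. Each map $h_{\ell-1}\mapsto h_\ell$ with $\ell\ge2$ is locally constant at the training examples.

Now let $\theta'=\theta+\xi$ with $\xi$ small. Each of these $L-1$ maps is locally affine with linear part $O(\|\xi\|)$, and $h_1(x_i)$ moves by $O(\|\xi\|)$. Let $\chi_y(\theta')$ be the output when $h_1$ is set to $Ly\,e_1$. Then

$$
f_{\theta'}(x_i)=\chi_{y_i}(\theta')+O(\|\xi\|^L). \tag{4}
$$

The map $\Psi=(\chi_{1}-1,\chi_{-1}+1)$ has invertible derivative in $(a_1,c)$. Lemma 6 applies with $\omega=L$.

**(b)** Since $L\ge2$, (4) gives

$$
\nabla^2\hat R(\theta)=\frac2{n\eta^2}\sum_i\nabla\chi_{y_i}(\theta)\,\nabla\chi_{y_i}(\theta)^\top .
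$$

This matrix has rank at most two. It depends on neither the inputs nor the weights of block 1. For the task $x=y$, change only block 1, so that it sends $\pm e_1$ to $\pm Le_1$. The Hessian is unchanged, and the test error is zero.

**(c)** Use the first hidden layer to give one second-layer unit $u$ the preactivation $2y_i$ at $x_i$. Let one third-layer unit be $u'=\mathrm{ReLU}(b-u)$ with $b=1$. Let the output be $c+a_1u'$ with $c=1$ and $a_1=-2$.

For all nearby parameters, the third layer is off on positive examples, and the second layer is off on negative examples. The outputs on the two classes are therefore exactly $c$ and $c+a_1b$. Lemma 6 applies with $\Psi=(c-1,c+a_1b+1)$ and any $\omega>30L$.

**(d)** Let $x$ be uniform on the $10n$ points $(t,t^2)$ with $t\in\{\frac1{10n},\frac2{10n},\dots,1\}$, and let $y=1$. Let $V_0$ copy $x$ into the first two coordinates, and put $a=e_3$ and $c=1$.

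For each value $t$ absent from the sample, give block 1 a unit with output column $-2e_3$ and preactivation

$$
1-200n^2\big(x^{(2)}-2tx^{(1)}+t^2\big).
$$

This preactivation equals $1$ at $(t,t^2)$ and is at most $-1$ at every other point of the support. Hence all parameters in a fixed neighborhood of $\theta$ misclassify every unseen point, and have error at least $0.9$.

On the sample, all units are off in this neighborhood, so the output is $a^\top V_0x+c$. Lemma 6 applies with $\Psi=(V_0^\top a,\,c-1)$ and any $\omega>30L$. So $\theta$ is flat.

Finally, $Q_\theta\le e^\beta P_\theta$, and $e^\beta$ is polynomial in $1/\sigma$. The complement of the neighborhood has $P_\theta$-probability $e^{-\Omega(\sigma^{-2})}$. Its $Q_\theta$-probability therefore tends to zero, which proves the claim. ∎
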